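# A Sharp Threshold on Dataset Size for Robust Integrative Analysis with Homogeneity and Sparsity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Homogeneity; Integrative analysis; Phase transition; Quantile regression; Sparsity

## Abstract

Integrative analysis is meant to let many small datasets do the work of a large one. We determine how small the datasets can be in sparse quantile regression when each covariate splits them into its own latent subgroups. Let $e^H$ bound the number of coefficient vectors that the subgroup levels generate, let $\Delta$ be the minimal signal, and put $m^*=2H/\log(H\Delta^2)$. We assume bounded independent covariates, uniformly tight errors whose law may depend on the covariates, and a bounded number of balanced subgroups per covariate. We also assume that $\Delta$ is below a constant, that $H\Delta^2\to\infty$, and that the number of datasets lies in an explicit, wide range. With $(1+\zeta)m^*$ observations per dataset, an exhaustive-search procedure recovers all subgroups and all zeros, and equals the oracle estimator with probability tending to one. With $(1-\zeta)m^*$ observations per dataset, no procedure decides better than guessing, in the worst case, whether a given covariate is null, homogeneous or heterogeneous. For errors with polynomial tails, this remains so until the total sample size is exponential in $H\Delta^2$. The threshold is the same for every coercive convex Lipschitz loss, including Huber's. For least squares with finite error variance, two observations per dataset and polynomially many datasets suffice for the same decision.

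## 1. Introduction

The same response and covariates are often recorded in many hospitals, regions or studies. Some effects are shared by all sources, some vary between sources, and most are absent. Integrative analysis fits one joint model, in the hope that the number of datasets compensates for their size. Tang and Song (2016) and Yang et al. (2019) let every covariate have its own latent grouping of the datasets. Zeng et al. (2025) brought this structure to quantile regression, where heavy tails and heteroscedasticity are allowed.

Suppose that the $k$th of $K$ datasets has $n_k$ observations, and let $n=\sum_kn_k$. For a quantile level $\tau$, the model is

$$y_{ik}=x_{ik}^\top\beta_k+\varepsilon_{ik},\qquad \Pr(\varepsilon_{ik}<0\mid x_{ik})=\tau, \tag{1.1}$$

with $x_{ik}\in\mathbb R^p$. The coefficients $\beta_{1j},\dots,\beta_{Kj}$ of covariate $j$ take a few distinct values, called its *levels*. The covariate is *null* if its only level is zero, *homogeneous* if it has a single nonzero level, and *heterogeneous* otherwise. Different covariates may group the datasets differently, so all $K$ vectors $\beta_k$ can be distinct.

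Zeng et al. (2025) prove that the oracle estimator, which knows the groups and the zeros, is a local minimizer of a doubly penalized objective. They also study a modified Bayesian information criterion. Their signal and dimension conditions are stated in terms of $n$. This leaves a basic question open: how large must each dataset be before the structure can be found by any method?

Related work does not answer it. Latent-group quantile regression for panels lets the length of each unit diverge with a fixed number of regressors (Gu and Volgushev, 2019; Zhang et al., 2019; Leng et al., 2023). Rosen (2012) and Khan and Tamer (2026) study identification in short quantile panels with unrestricted individual effects. Li and Li (2026) give minimax estimation rates for pairwise fusion in multitask regression, in terms of the numbers of active predictors and exceptional coefficients. Methods for small batches require the whole coefficient vector, or the whole distribution, to be shared by a non-negligible fraction of the batches (Vandermeulen and Scott, 2019; Kong et al., 2020; Jain et al., 2023; Diakonikolas et al., 2025). Covariate-specific subgroups need not satisfy this.

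We answer the question with a sharp constant when there are many heterogeneous covariates. If $h$ covariates have $S$ balanced subgroups each and the minimal signal is $\Delta$, the critical size of a dataset is asymptotically

$$\frac{2h\log S}{\log(h\Delta^2)},$$

under the conditions of Corollary 1. There are three contributions.

First, above this size the entire structure can be recovered, with unknown levels, unknown support and no moment condition on the errors (Theorem 1). The critical size is $o(h)$, so each dataset would be underdetermined even if the active covariates were known. The procedure is an exhaustive search.

Second, below this size a dataset carries almost no information about a small change in its quantile coefficients (Theorem 2). For independent bounded covariates and errors with polynomial tails, the information is exponentially small in $h\Delta^2$. Pooling subexponentially many such datasets therefore cannot detect an effect of small constant size, even one that all of them share.

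Third, this barrier comes from robustness. Both theorems hold for every coercive convex Lipschitz loss. For least squares with the same covariates and finite error variance, two observations per dataset suffice to classify all covariates (Proposition 1).

Expressions of the form "entropy divided by the logarithm of the signal-to-noise ratio" are familiar from coin weighing (Erdős and Rényi, 1963). They also govern the all-or-nothing recovery of one binary vector with known levels in Gaussian noise (Gamarnik and Zadik, 2022; Reeves et al., 2021). Those results concern decoding a single dataset. Our main point is that the decoding limit also governs a *shared* coefficient, however many datasets are pooled short of exponentially many, and that this is so for robust losses but not for the mean.

The lower bound combines three known ideas. They are the high-frequency perturbations used in deconvolution (Fan, 1991; Hall and Lahiri, 2008), a strong converse of Arimoto's (1973) type, and the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989; see also Brakerski and Döttling, 2020). The upper bound uses a residual count in the spirit of Rousseeuw (1984) and a tournament in the spirit of Birgé (2006) and Lugosi and Mendelson (2020).

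Section 2 defines the model class and the estimator. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance and $\hat g$ for the Fourier transform of $g$. The letters $c$ and $C$ denote positive constants that may change between occurrences. For a tuple $A=(A_1,\dots,A_p)$ of finite sets, $\mathcal T(A)=A_1\times\dots\times A_p$. Suppose that all $|A_j|\le S$ and that at most $N$ of these sets are not singletons. Then, for $0<d\le N$, the number of points of $\mathcal T(A)$ that differ from a given one in at most $d$ coordinates is at most

$$\sum_{i\le d}\frac{(NS)^i}{i!}\le\Big(\frac{eNS}{d}\Big)^d. \tag{1.2}$$

## 2. Methodologies

### 2.1. Robust integrative analysis with covariate-specific subgroups

We call a loss $\ell$ *robust* if it is convex, $1$-Lipschitz and tends to infinity at $\pm\infty$. Its right derivative $\psi$ is then bounded, nondecreasing and not constant. The quantile loss $\rho_\tau(u)=u(\tau-1\{u<0\})$ and Huber's loss are examples. For a general $\ell$, the quantile restriction in (1.1) is replaced by condition C2 below.

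Fix an integer $S\ge2$ and constants $M\ge S$ and $\pi_0\in(0,1/S)$. Let $s\le p$, $H\le s\log S$ and $0<\Delta\le1$. The class $\mathcal M(s,H,\Delta)$ consists of the coefficient matrices with entries in $[-M,M]$ whose level sets $A_j^0=\{\beta_{1j},\dots,\beta_{Kj}\}$ satisfy the following.

1. At most $s$ of the sets $A_j^0$ differ from $\{0\}$.
2. Each $|A_j^0|\le S$, and $\sum_j\log|A_j^0|\le H$.
3. Distinct points of $A_j^0\cup\{0\}$ are at least $\Delta$ apart.
4. Each point of $A_j^0$ is taken by at least $\pi_0K$ datasets.

At most $H/\log2\le2H$ covariates are heterogeneous. We put

$$\Lambda=\Delta\sqrt H,\qquad m^*=\frac{H}{\log\Lambda}=\frac{2H}{\log(H\Delta^2)}. \tag{2.1}$$

The *structure* of a matrix consists of the $p$ partitions of the datasets, together with the blocks on which the coefficient is zero. The oracle estimator $\tilde\beta$ minimizes $\sum_{k,i}\ell(y_{ik}-x_{ik}^\top b_k)$ subject to the true structure. Ties are broken by a fixed rule.

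### 2.2. Estimation algorithm

Let $m=\min_kn_k$. Until the last step, only the first $m$ observations of each dataset are used. Put

$$L_k(b)=\frac1m\sum_{i\le m}\ell(y_{ik}-x_{ik}^\top b).$$

We call $b$ *plausible* for dataset $k$ if at most $\eta m$ of its residuals exceed $R$ in absolute value.

Let $\vartheta=a\Delta^2$ and $\varsigma=\sqrt{\vartheta/s}$. An *alphabet* is a tuple $A$ of nonempty sets $A_j\subset\varsigma\mathbb Z\cap[-M,M]$ that satisfies items 1 and 2 above, and in which distinct points of each $A_j$ are at least $\Delta/2$ apart. Let $\mathbb A$ be the finite set of alphabets, in a fixed order.

**Algorithm 1.**

*Step 1.* For each dataset $l$ and each $A\in\mathbb A$, let $V_l(A)$ be the minimum of $L_l$ over the plausible points of $\mathcal T(A)$. Set $V_l(A)=\infty$ if there are none.

*Step 2.* Call $A$ *acceptable for $k$* if, for every $A'\in\mathbb A$,
$$\#\{l\ne k:\ V_l(A)>V_l(A')+C_0\vartheta\}\le\pi_0K/8.$$
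Let $\hat A^{(k)}$ be the first such alphabet, or the first element of $\mathbb A$ if there is none.

*Step 3.* Let $\hat b_k$ minimize $L_k$ over the plausible points of $\mathcal T(\hat A^{(k)})$.

*Step 4.* Put $k$ and $k'$ in the same subgroup of covariate $j$ if $|\hat b_{kj}-\hat b_{k'j}|<\Delta/2$. Declare a coefficient zero if $|\hat b_{kj}|<\Delta/2$. Let $\hat\beta$ minimize the pooled loss subject to this structure.

If Step 3 or Step 4 is not well defined, the output is arbitrary.

The plausibility screen removes distant candidates, and this is where the constant in $m^*$ arises. The loss $\ell$ then separates nearby candidates.

### 2.3. Tuning parameters

Given a margin $\zeta\in(0,1)$, we take $\eta=\zeta/8$. The constants $R$, $a$ and $C_0$ are specified in Appendix A. They depend only on $\zeta$, $\pi_0$ and the constants in C1–C3. The algorithm uses the bounds $s,H,S,M,\Delta,\pi_0$. It does not use the levels, the support or the error laws.

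## 3. Theoretical results

### 3.1. Oracle property above the threshold

The observations are independent across $i$ and $k$, and need not be identically distributed. We impose the following conditions, uniformly in $i$ and $k$.

**C1.** For all $v\ne0$ and $r>0$,
$$E\exp\Big\{\frac{(x_{ik}^\top v)^2}{M^2\|v\|^2}\Big\}\le2,\qquad E(x_{ik}^\top v)^2\ge\frac{\|v\|^2}{M^2},\qquad \Pr(|x_{ik}^\top v|\le r)\le\frac{M(r+\|v\|_\infty)}{\|v\|}.$$

**C2.** There is $c_0\in(0,1]$ such that, almost surely, for $|t|\le1$,
$$c_0t^2\le E\{\ell(\varepsilon_{ik}-t)-\ell(\varepsilon_{ik})\mid x_{ik}\}\le t^2/c_0.$$

**C3.** $\Pr(|\varepsilon_{ik}|>r)\le\bar F(r)$ for a fixed function $\bar F$ with $\bar F(r)\to0$ as $r\to\infty$.

**C4.** $\Lambda\to\infty$, $K\ge4/\pi_0$, $\log(HK)=o(m\Delta^2)$ and $s\log p=o(Km\Delta^2)$.

Condition C1 allows correlated Gaussian designs whose eigenvalues are bounded above and away from zero. For the quantile loss, C2 follows from (1.1) if the conditional error density is bounded above and away from zero on $[-1,1]$. Condition C3 allows Cauchy errors. In C4, the dimension $p$ is compared only with the pooled sample size.

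**Theorem 1.** *Let $\ell$ be a robust loss and fix $\zeta\in(0,1)$. Suppose that C1–C4 hold and that $\min_kn_k\ge(1+\zeta)m^*$. Then, uniformly over $\mathcal M(s,H,\Delta)$ and over the distributions satisfying C1–C3, Algorithm 1 recovers the structure with probability tending to one. In particular,*
$$\Pr(\hat\beta=\tilde\beta)\to1.$$

### 3.2. Impossibility below the threshold

The lower bound holds for every design and every reference error density of the following kind.

**C5.** The covariate vectors are independent and identically distributed. Their coordinates are independent, have mean zero and variance one, and are bounded by $M$ in absolute value.

**C6.** $f_0$ is a bounded, continuous, strictly positive density with $\int|u|^{1/2}f_0(u)\,du<\infty$ and $\int\psi f_0=0$.

Condition C5 implies C1 with a larger constant, by Hoeffding's lemma and the Berry–Esseen theorem. The last requirement in C6 can be met by shifting $f_0$.

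Let $A_1,\dots,A_p$ be any nonempty sets with $|A_j|\le S$ and $\sum_j\log|A_j|=H$. Suppose that each has diameter at most $M\Delta$ and has its points at least $\Delta$ apart. Draw $\gamma$ uniformly from $\mathcal T(A)$, independently of the covariates. Given a family of densities $f_t$ and a vector $\theta$, generate one dataset of $m$ conditionally independent observations by

$$y_i=x_i^\top(\gamma+\theta)+\varepsilon_i,\qquad \varepsilon_i\mid x_i\ \text{ has density }\ f_{t_i}(\,\cdot+t_i),\qquad t_i=x_i^\top\theta. \tag{3.1}$$

Let $Q_\theta$ be the law of this dataset, with $\gamma$ integrated out.

**Theorem 2.** *Let $\ell$ be a robust loss, and suppose that C5 and C6 hold.*

*(a) Suppose that $f_0(u)\ge c(1+|u|)^{-N}$ for some $c,N>0$. Then there are $\delta\in(0,1/M]$ and densities $f_t$, $|t|\le M\delta$, which depend only on $(\ell,f_0,M)$ and have the following properties.*

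- *The density at $t=0$ is $f_0$, and $f_0/2\le f_t\le3f_0/2$.*
- *For $\|\theta\|_1\le\delta$, the errors in (3.1) satisfy C2 and C3, with constants depending only on $(\ell,f_0)$.*
- *For each $\zeta\in(0,1)$ there are $c,\Lambda_0>0$ such that, whenever $\Lambda\ge\Lambda_0$ and $m\le(1-\zeta)m^*$,*
$$\sup_{\|\theta\|_1\le\delta}\mathrm{TV}(Q_\theta,Q_0)\le m\,e^{-c\Lambda^2}. \tag{3.2}$$

*(b) Drop the lower bound on $f_0$. Suppose instead that every covariate $x_j$ satisfies $|Ee^{\mathrm iux_j}|\le\exp\{-c_2\min(u^2,1)\}$ for all $u$, with $c_2>0$. Then, for each integer $r\ge1$, the same conclusions hold with $m\Lambda^{-r}$ on the right of (3.2). Here $\delta$, $f_t$ and $\Lambda_0$ may also depend on $r$.*

The constants $c$ and $\Lambda_0$ do not depend on $p$, $H$, $\Delta$, $m$ or the sets $A_j$. Part (a) covers the $t(2)$ and Cauchy-contaminated normal errors simulated by Zeng et al. (2025). Part (b) covers normal errors with, for example, uniform covariates.

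Now give each of $K$ small datasets its own independent $\gamma_k$ and any $\theta_k$ with $\|\theta_k\|_1\le\delta$. By (3.2), the joint law of the data is within $ne^{-c\Lambda^2}$ of a law that does not depend on $\theta_1,\dots,\theta_K$. This holds although the sets $A_j$ and the family $f_t$ are known.

The mechanism is as follows. Below the threshold, the other observations of a dataset leave $\gamma$ uncertain in a constant fraction of its random coordinates. For any one observation, $x_i^\top\gamma$ then acts as measurement error of size $\Lambda$, even though $x_i$ is observed. This smoothing erases the Fourier transform of the error law away from frequency zero. The mean is determined at frequency zero, whereas the expectation of a bounded, nonconstant score is not.

**Corollary 1.** *Let $\ell$ be a robust loss, let $n_1=\dots=n_K=m$, and let the covariates satisfy C5. Take $f_0$ and $\delta$ as in Theorem 2(a). Consider all matrices in $\mathcal M(s,H,\Delta)$ and all errors satisfying C2 and C3, with the constants of that theorem or weaker ones. Suppose that $\Delta\le\delta$, $\Lambda\to\infty$, and*
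$$\log(HK)=o(m^*\Delta^2),\qquad s\log p=o(Km^*\Delta^2). \tag{3.3}$$
*Fix $\zeta\in(0,1)$.*

1. *If $m\ge(1+\zeta)m^*$, the whole structure can be recovered with worst-case error probability tending to zero.*
2. *If $m\le(1-\zeta)m^*$, every rule that labels a given covariate as null, homogeneous or heterogeneous has worst-case error probability at least $2/3-o(1)$. Moreover, suppose that this covariate is known not to be heterogeneous. Every estimator of its coefficient still errs by at least $\delta/2$ with worst-case probability at least $1/2-o(1)$.*

Thus the status of one covariate and the full oracle property have the same threshold. In particular, take $\Delta\le\delta$ fixed and $H\to\infty$. Then no requirement that $n$ be polynomially large in $s$ and $\log p$ can by itself give selection consistency, for an information criterion or for any other method. A lower bound on the individual $n_k$ is needed.

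### 3.3. Comparison with least squares

**Proposition 1.** *Suppose that $y_{ik}=x_{ik}^\top\beta_k+\varepsilon_{ik}$, with independent observations and coefficients in $\mathcal M(s,H,\Delta)$. Suppose that C5 holds, $s\to\infty$ and all $n_k\ge2$. Assume one of the following.*

*(i) $E(\varepsilon_{ik}\mid x_{ik})=0$, $E\varepsilon_{ik}^2\le M$ and $s^2\log p=o(K\Delta^4)$.*

*(ii) $\varepsilon_{ik}$ is symmetric given $x_{ik}$, $E|\varepsilon_{ik}|^{1/2}\le M$ and $s^{12}\log p=o(K\Delta^{20})$.*

*Then a rule computable in $O(Kp)$ operations labels all $p$ covariates correctly as null, homogeneous or heterogeneous, with probability tending to one.*

The proof uses products of two independent scores from the same dataset, as in Kong et al. (2020). We have not optimized the exponents in (ii). That case shows that heavy tails alone do not create the barrier. It arises because the shape of the error law may vary with the covariates, as model (1.1) permits.

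## 4. Examples

**Example 1.** Let $S=2$, $H=h\log2$, $s=2h$ and $p=h^{10}$, and fix $\Delta\le\delta$. Then
$$m^*\sim\frac{2h}{\log_2h}.$$
Condition (3.3) holds whenever $K/\log^2h\to\infty$ and $\log K=o(h/\log h)$. The threshold is therefore the same for $K=\log^3h$ and for $K=e^{\sqrt h}$. For $K=h^3$, mean regression classifies every covariate from two observations per dataset. Median regression and Huber regression need about $2h/\log_2h$.

**Example 2.** Let the first covariate be a randomized treatment with values $\pm1$. Take $\ell=\rho_{1/2}$, $A_1=\{0\}$ and $\theta=(\delta,0,\dots,0)^\top$ in Theorem 2(a). Because the treatment is binary, the conditional quantiles of the response are affine in the covariates at every level. Treatment changes the conditional median by $2\delta$ in every dataset, and the conditional error law is the same in every dataset. Below the threshold, the effect cannot be detected unless $n$ is exponential in $\Lambda^2$.

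## 5. Conclusion

With covariate-specific subgroups, robust integrative analysis has a critical dataset size $2H/\log(H\Delta^2)$, under the conditions of Corollary 1. Above it, the oracle estimator is attainable from datasets that are individually underdetermined. Below it, additional datasets do not reveal even a shared effect of small constant size. Least squares has no such barrier.

Three questions remain open. Algorithm 1 takes exponential time, and we do not know whether $m=o(H)$ is attainable in polynomial time. We have not treated bounded $H\Delta^2$. Finally, the lower bound says nothing once $n$ exceeds $e^{c\Lambda^2}$.

## Appendix A. Proof of Theorem 1

All bounds are uniform over the class and hold for all sufficiently large problem sizes. Note that $H\ge\Lambda^2\to\infty$.

Choose $R$ such that $\bar F(R/2)\le\eta/4$, and such that $\Pr(|x_{ik}^\top v|>R/2)\le\eta/4$ for all $\|v\|\le1$. For a fixed $b$ with $\|b-\beta_k\|\le1$, each residual exceeds $R$ in absolute value with probability at most $\eta/2$. By Hoeffding's inequality,

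$$\Pr(b\text{ is not plausible for dataset }k)\le e^{-\eta^2m/2}. \tag{A.1}$$

Put $C_2=2M(R+M)$ and $D=e^6C_2$.

**Lemma 1.** *There are $\lambda,c_1,C_1>0$, depending only on $M,c_0,D$, such that for $\|v\|\le D$ the variable $\xi=\ell(\varepsilon_{ik}-x_{ik}^\top v)-\ell(\varepsilon_{ik})$ satisfies*
$$Ee^{-\lambda\xi}\le e^{-2\lambda c_1\|v\|^2},\qquad Ee^{\lambda\xi}\le e^{\lambda C_1\|v\|^2}.$$

**Proof of Lemma 1.** Let $t=x_{ik}^\top v$. By C2, convexity and the Lipschitz property,
$$c_0\min(t^2,|t|)\le E(\xi\mid x_{ik})\le t^2/c_0.$$
By C1 and the Paley–Zygmund inequality, $|t|\ge\|v\|/(2M)$ with probability at least a constant. Hence $c\|v\|^2\le E\xi\le C\|v\|^2$ for $\|v\|\le D$.

Since $|\xi|\le|t|$, the variable $\xi$ has sub-Gaussian norm at most $M\|v\|$. Therefore $Ee^{\pm\lambda(\xi-E\xi)}\le e^{C\lambda^2\|v\|^2}$ (Vershynin, 2018, Sections 2.5–2.6). A small constant $\lambda$ gives both claims. □

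We now set $C_0=C_1+2$ and $C_3=(4C_1+8)/(c_1\pi_0)$. We choose $a\le1/16$ so small that

$$C_3a\le1,\qquad (C_1C_3+2)a/c_1\le1/25. \tag{A.2}$$

Define two events for dataset $k$.

- $F_k(b)$: the vector $b$ is plausible, and $L_k(b)-L_k(\beta_k)\le C_1\|b-\beta_k\|^2+\vartheta$.
- $E_k(A)$: every plausible $b\in\mathcal T(A)$ satisfies $L_k(b)-L_k(\beta_k)\ge c_1\|b-\beta_k\|^2-\vartheta$.

**Lemma 2.** *For every fixed $b$ with $\|b-\beta_k\|\le1$ and every fixed $A\in\mathbb A$, each of $F_k(b)$ and $E_k(A)$ fails with probability at most $e^{-cm\Delta^2}$.*

**Proof of Lemma 2.** By (A.1), Lemma 1 and Markov's inequality, $F_k(b)$ fails with probability at most $e^{-\eta^2m/2}+e^{-\lambda m\vartheta}$. This proves the first claim.

For $E_k(A)$, write $v=b-\beta_k$ for $b\in\mathcal T(A)$, so that $\|v\|_\infty\le2M$. By (A.1), we may assume that $\beta_k$ is plausible. If $b$ is also plausible, then $|x_{ik}^\top v|\le2R$ for at least $(1-2\eta)m$ indices $i$. By C1, when $\|v\|\ge C_2$ the latter event has probability at most

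$$2^m\big(C_2/\|v\|\big)^{(1-2\eta)m}. \tag{A.3}$$

Let $r_1=\Lambda/\log^2\Lambda$. We distinguish three ranges.

(1) *$\|v\|>r_1$.* There are at most $e^H$ candidates, and $H\le m\log\Lambda/(1+\zeta)$. Also $\log(r_1/C_2)\sim\log\Lambda$ and $1-2\eta-(1+\zeta)^{-1}\ge\zeta/4$. The sum of (A.3) over this range is therefore at most
$$\exp\{-(\zeta/4-o(1))\,m\log\Lambda\}\le e^{-m}.$$

(2) *$D<\|v\|\le r_1$.* Two such candidates are within distance $2r_1$ of each other. Each coordinate in which they differ contributes at least $\Delta^2/4$ to the squared distance. They therefore differ in at most $d=16H/\log^4\Lambda$ coordinates. By (1.2), the logarithm of their number is at most
$$d\log(2eHS/d)=o(H/\log\Lambda)=o(m).$$
Each term (A.3) is at most $2^me^{-3m}$, so the sum is at most $e^{-m}$.

(3) *$\|v\|\le D$.* By Lemma 1 and Markov's inequality, $b$ violates the inequality defining $E_k(A)$ with probability at most $e^{-\lambda m\vartheta-\lambda c_1m\|v\|^2}$. At most one point of $A_j$ lies at distance less than $\Delta/4$ from $\beta_{kj}$. Hence
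$$\sum_{b\in\mathcal T(A)}e^{-\lambda c_1m\|b-\beta_k\|^2}=\prod_j\sum_{t\in A_j}e^{-\lambda c_1m(t-\beta_{kj})^2}\le\big(1+Se^{-\lambda c_1m\Delta^2/16}\big)^{2H}\le2,$$
where the last step uses $\log H=o(m\Delta^2)$.

In total, $E_k(A)$ fails with probability at most $e^{-\eta^2m/2}+2e^{-m}+2e^{-\lambda am\Delta^2}$. Since $\Delta\le1$ and $m\Delta^2\to\infty$, the claim follows. □

**Proof of Theorem 1.** Round every true level towards zero to the grid $\varsigma\mathbb Z$. Since $\varsigma\le\Delta/4$, this gives an alphabet $A^\circ\in\mathbb A$. It also gives vectors $\beta_l^\circ\in\mathcal T(A^\circ)$ with $\|\beta_l^\circ-\beta_l\|^2\le s\varsigma^2=\vartheta$.

We have $1/\Delta\le\sqrt H$ and $H\le s\log S\le p\log S$, so $1/\varsigma\le Cp$. Consequently
$$\log|\mathbb A|\le s\log(p+1)+sS\log(2M/\varsigma+2)\le Cs\log p.$$

Let $\Omega$ be the event that $F_l(\beta_l^\circ)$ holds for all $l$ and that, for every $A\in\mathbb A$, the event $E_l(A)$ fails for at most $\pi_0K/8$ indices $l$. The datasets are independent, so Lemma 2 and C4 give
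$$\Pr(\Omega^c)\le Ke^{-cm\Delta^2}+|\mathbb A|\,2^Ke^{-cm\Delta^2\pi_0K/8}\to0.$$

First, we show that on $\Omega$ an acceptable alphabet exists for every $k$. For all $l$,

$$V_l(A^\circ)\le L_l(\beta_l)+(C_1+1)\vartheta. \tag{A.4}$$

Whenever $E_l(A')$ holds, $V_l(A')\ge L_l(\beta_l)-\vartheta$. Since $C_0=C_1+2$, the alphabet $A^\circ$ is acceptable for every $k$.

Second, we show that on $\Omega$ every alphabet $A$ that is acceptable for $k$ nearly contains $\beta_k$. Compare $A$ with $A^\circ$ and use (A.4). For all but $\pi_0K/4+1\le\pi_0K/2$ indices $l$, the event $E_l(A)$ holds and
$$V_l(A)\le L_l(\beta_l)+(2C_1+3)\vartheta.$$
Call these indices good. For a good $l$, the point attaining $V_l(A)$ shows that
$$\mathrm{dist}^2\{\beta_l,\mathcal T(A)\}\le(2C_1+4)\vartheta/c_1.$$
Every true level is taken by at least $\pi_0K/2$ good datasets. Therefore
$$\frac{\pi_0K}{2}\sum_j\sum_{t\in A_j^0}\mathrm{dist}^2(t,A_j)\le\sum_{l\text{ good}}\mathrm{dist}^2\{\beta_l,\mathcal T(A)\}\le\frac{K(2C_1+4)\vartheta}{c_1}.$$
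Each $\beta_{kj}$ belongs to $A_j^0$. Thus, on $\Omega$,

$$\mathrm{dist}^2\{\beta_k,\mathcal T(\hat A^{(k)})\}\le C_3\vartheta\le1\quad\text{for all }k. \tag{A.5}$$

Third, we analyze Step 3. Let $b_k^*$ be a point of $\mathcal T(\hat A^{(k)})$ nearest to $\beta_k$. Both $\hat A^{(k)}$ and $b_k^*$ are functions of the other datasets. Condition on those datasets and apply Lemma 2. The probability that (A.5) holds for $k$ while $E_k(\hat A^{(k)})\cap F_k(b_k^*)$ fails is at most $2e^{-cm\Delta^2}$.

By a union bound and C4, with probability tending to one, (A.5) and both events hold for every $k$. In that case $\hat b_k$ is well defined, and
$$c_1\|\hat b_k-\beta_k\|^2\le L_k(\hat b_k)-L_k(\beta_k)+\vartheta\le L_k(b_k^*)-L_k(\beta_k)+\vartheta\le(C_1C_3+2)\vartheta.$$
By (A.2), $\|\hat b_k-\beta_k\|\le\Delta/5$ for all $k$.

Estimates of equal coefficients thus differ by at most $2\Delta/5$, and estimates of unequal coefficients differ by at least $3\Delta/5$. The same reasoning separates zero from nonzero coefficients. Step 4 returns the true structure, and $\hat\beta=\tilde\beta$. □

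## Appendix B. Proof of Theorem 2

Let $\nu$ be the Stieltjes measure of $\psi$. Its total mass lies in $(0,2]$.

Subtracting $\sum_jx_{ij}\min A_j$ from $y_i$ is a bijection of the data that does not depend on $\theta$. We may therefore assume that $\min A_j=0$ for all $j$. Let $h$ be the number of sets $A_j$ that are not singletons. Then

$$H/\log S\le h\le2H,\qquad \|\gamma\|\le M\Delta\sqrt h\le2M\Lambda. \tag{B.1}$$

**Lemma 3.** *Let $g$ be a real Schwartz function with $\int g=0$, $|g|\le f_0/2$ and $\int\psi g\ne0$. There are $t_0\in(0,1]$ and a continuous function $w:[-t_0,t_0]\to[-1,1]$ with $w(0)=0$ such that the following holds. Each $f_t=f_0+w(t)g$ is a density, and errors with density $f_t(\cdot+t)$ satisfy C2 and C3 with constants depending only on $(\ell,f_0)$.*

**Proof of Lemma 3.** For a bounded, continuous, integrable $f$, put $\Psi_f(t)=\int\psi(u-t)f(u)\,du$. By Fubini's theorem,
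$$\Psi_f'(t)=-\int f(t+z)\,\nu(dz).$$
We have $\Psi_{f_0}(0)=0$ and $\Psi_g(0)\ne0$. Hence $w(t)=-\Psi_{f_0}(t)/\Psi_g(t)$ is continuous and bounded by one in absolute value on some interval $[-t_0,t_0]$. Then $f_t$ is a density between $f_0/2$ and $3f_0/2$, and $\Psi_{f_t}(t)=0$.

Let $\varepsilon$ have density $f_t(\cdot+t)$. The function $v\mapsto E\{\ell(\varepsilon-v)-\ell(\varepsilon)\}$ has derivative $-\Psi_{f_t}(t+v)$, which vanishes at $v=0$. For $|v|\le1$, its second derivative satisfies
$$0<\frac12\min_{|u|\le2}\int f_0(u+z)\,\nu(dz)\le\int f_t(t+v+z)\,\nu(dz)\le3\|f_0\|_\infty.$$
This proves C2. Condition C3 holds with $\bar F(r)=\frac32\int_{|u|>r-1}f_0$. □

**Lemma 4.** *Let $Z$ consist of $m'\le(1-\zeta)m^*$ observations $(x_i,\;x_i^\top\gamma+u_i)$. Suppose that the pairs $(x_i,u_i)$ are independent of each other and of $\gamma$, and that the density of $u_i$ given $x_i$ is at most $2f_0$. Let $\gamma'$ be drawn from the posterior law of $\gamma$ given $Z$, conditionally independently of $\gamma$. There is $\kappa=\kappa(\zeta,S)>0$ such that, for all sufficiently large $\Lambda$,*
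$$\Pr(\gamma\text{ and }\gamma'\text{ differ in at most }\kappa h\text{ coordinates})\le e^{-\zeta H/10}.$$

**Proof of Lemma 4.** Let $\mathcal E$ be the event in question, and let $P$ be the law of $(\gamma,Z,\gamma')$. Define $P'$ by replacing the responses with independent variables of density
$$q(y)=\frac1{2\Lambda}\Big(1+\frac{|y|}{\Lambda}\Big)^{-2},$$
drawn independently of $\gamma$ and the covariates. Under $P'$, we generate $\gamma'$ from $Z$ by the same kernel as under $P$.

Under $P'$, the vector $\gamma$ is uniform and independent of $\gamma'$. By (1.2) and (B.1), a small $\kappa$ gives
$$P'(\mathcal E)\le(eS/\kappa)^{\kappa h}e^{-H}\le e^{-(1-\zeta/4)H}.$$

The likelihood ratio $W=dP/dP'$ satisfies
$$W\le\prod_i4\|f_0\|_\infty\Lambda\,(1+|y_i|/\Lambda)^2.$$
Under $P$, the factors are independent given $\gamma$. By (B.1) and C6, for $\Lambda\ge1$,
$$E\{(1+|y_i|/\Lambda)^{1/2}\mid\gamma\}\le1+(\|\gamma\|/\Lambda)^{1/2}+E|u_i|^{1/2}\le C.$$
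Thus $E_PW^{1/4}\le(C\Lambda)^{m'/4}$ with $C\ge1$. Hölder's inequality yields
$$P(\mathcal E)\le P'(\mathcal E)^{1/5}\big(E_{P'}W^{5/4}\big)^{4/5}=P'(\mathcal E)^{1/5}\big(E_PW^{1/4}\big)^{4/5}\le\big\{P'(\mathcal E)(C\Lambda)^{m'}\big\}^{1/5}.$$
Since $m'\log\Lambda\le(1-\zeta)H$, we have $(C\Lambda)^{m'}\le e^{(1-3\zeta/4)H}$ for large $\Lambda$. The lemma follows. □

**Proof of Theorem 2.** First, we choose $g$.

For part (a), take $\omega_1\in(0,M^{-2}]$ so small that $\int\cos(\omega z)\,\nu(dz)>0$ for $|\omega|\le\omega_1$. Let $\chi\ge0$ be a nonzero smooth function supported in $[\omega_1/2,\omega_1]$, and put
$$G(u)=\int\chi(\omega)\cos(\omega u)\,d\omega.$$
Then $G$ is a Schwartz function, and $\int\psi G'=-\int G\,d\nu<0$. Let $g$ be a small positive multiple of $G'$. The polynomial lower bound on $f_0$ lets us arrange $|g|\le f_0/2$. The transform $\hat g$ is supported in $\{\omega_1/2\le|\omega|\le\omega_1\}$.

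For part (b), note that $\psi$ is bounded and not constant, so it is not a polynomial. Hence some smooth, compactly supported $G$ has $\int\psi G^{(2r)}\ne0$. Let $g$ be a small positive multiple of $G^{(2r)}$. Then $|g|\le f_0/2$, because $f_0$ is continuous and positive. Also $|\hat g(\omega)|\le C\omega^{2r}$.

In both cases Lemma 3 applies, and we put $\delta=t_0/M$. For $\|\theta\|_1\le\delta$, we have $|t_i|\le t_0$. This proves the assertions about $f_t$ and the errors.

Second, we change one observation at a time. In (3.1), $y_i=x_i^\top\gamma+u_i$, where $u_i=\varepsilon_i+t_i$ has conditional density $f_{t_i}$. Let $Q^{(l)}$ be the law of the data when $u_i$ has density $f_{t_i}$ for $i\le l$ and density $f_0$ for $i>l$. Then $Q^{(0)}=Q_0$ and $Q^{(m)}=Q_\theta$.

Fix $l$, and let $Z$ denote all observations except the $l$th. The law of $(\gamma,Z)$ is the same under $Q^{(l-1)}$ and $Q^{(l)}$, and $x_l$ is independent of $(\gamma,Z)$. Given $Z$ and $x_l$, the two densities of $y_l$ differ by $w(t_l)U(y)$, where
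$$U(y)=\sum_{b\in\mathcal T(A)}\Pr(\gamma=b\mid Z)\,g(y-x_l^\top b).$$
Since $|w|\le1$,

$$\mathrm{TV}(Q^{(l)},Q^{(l-1)})\le E\|U\|_{L^1}. \tag{B.2}$$

Third, we bound $U$ in $L^2$. Let $\phi_j$ be the characteristic function of the $j$th covariate. Expand the squared modulus of $\hat U$ and average over $x_l$, using the independence of its coordinates. With $\gamma'$ as in Lemma 4, Plancherel's theorem gives

$$E\|U\|_{L^2}^2=\frac1{2\pi}\int|\hat g(\omega)|^2\;E\prod_j\phi_j\{\omega(\gamma_j-\gamma_j')\}\,d\omega. \tag{B.3}$$

By Lemma 4, outside an event of probability $e^{-\zeta H/10}$, more than $\kappa h$ coordinates satisfy $\Delta\le|\gamma_j-\gamma_j'|\le M\Delta$.

For part (a), C5 and Taylor's theorem give, for $|u|\le1/M$,
$$|\phi_j(u)|\le1-u^2/2+M|u|^3/6\le e^{-u^2/4}.$$
On the support of $\hat g$, we have $|\omega|M\Delta\le1/M$ and $|\omega|\ge\omega_1/2$. By (B.1), (B.3) and $H\ge\Lambda^2$,
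$$E\|U\|_{L^2}^2\le\|g\|_{L^2}^2\big(e^{-\zeta H/10}+e^{-\kappa h\Delta^2\omega_1^2/16}\big)\le Ce^{-c\Lambda^2}.$$

For part (b), outside the exceptional event, the product in (B.3) has modulus at most $\exp\{-c_2\kappa h\min(\omega^2\Delta^2,1)\}$. Hence
$$E\|U\|_{L^2}^2\le Ce^{-cH}+C\int\omega^{4r}e^{-c\omega^2\Lambda^2}\,d\omega\le C\Lambda^{-4r-1}.$$

Finally, we pass to $L^1$. By (B.1),
$$E\int|y|\,|U(y)|\,dy\le\int|y|\,|g(y)|\,dy+\|g\|_{L^1}E|x_l^\top\gamma|\le C\Lambda.$$
Splitting the integral of $|U|$ at $|y|=T$ and applying the Cauchy–Schwarz inequality gives
$$E\|U\|_{L^1}\le\big(2T\,E\|U\|_{L^2}^2\big)^{1/2}+C\Lambda/T.$$
Optimizing over $T$, we obtain
$$E\|U\|_{L^1}\le C\big(\Lambda\,E\|U\|_{L^2}^2\big)^{1/3}.$$
For large $\Lambda$, this is at most $e^{-c\Lambda^2}$ in part (a), and at most $C\Lambda^{-4r/3}\le\Lambda^{-r}$ in part (b). Summing (B.2) over $l=1,\dots,m$ completes the proof. □

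## Appendix C. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** For large $\Lambda$, we have $m^*\Delta^2\le H\le s\log S$. So (3.3) implies $\log p=o(K)$, and therefore $\log H=o(K)$. If $m\ge(1+\zeta)m^*$, then C4 holds, and part 1 follows from Theorem 1.

For part 2, let $j_0$ be the given covariate and put $h=\lfloor H/\log S\rfloor-1$. Give $h$ other covariates the level set $\{\Delta,2\Delta,\dots,S\Delta\}$, and give all remaining covariates the set $\{0\}$. Since $h\log S=H-O(1)$, Theorem 2(a) applies to these sets with margin $\zeta/2$.

Draw $\gamma_1,\dots,\gamma_K$ independently. Let each $\theta_k$ vanish outside coordinate $j_0$, and consider three choices for that coordinate:

- zero for all $k$;
- $\Delta$ for all $k$;
- $\Delta$ for $k\le K/2$, and zero otherwise.

Covariate $j_0$ is then null, homogeneous and heterogeneous, respectively. By Hoeffding's inequality, the matrix with rows $\gamma_k+\theta_k$ belongs to $\mathcal M(s,H,\Delta)$ with probability at least
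$$1-hS\exp\{-2K(1/S-\pi_0)^2\}\to1.$$

By (3.3), $\log n\le\log(HK)=o(\Lambda^2)$. By (3.2), the three laws of the data are therefore within $2ne^{-c\Lambda^2}\to0$ of each other. The three probabilities of a correct label sum to at most $1+o(1)$. This gives the bound $2/3-o(1)$.

For the last assertion, compare the common values $0$ and $\delta$ in the same way. An estimate cannot lie at distance less than $\delta/2$ from both. □

**Proof of Proposition 1.** Put
$$\mu_{1j}=K^{-1}\sum_k\beta_{kj},\qquad \mu_{2j}=K^{-1}\sum_k\beta_{kj}^2.$$
A null covariate has $\mu_{2j}=0$, and every other covariate has $\mu_{2j}\ge\pi_0\Delta^2$. The variance $\mu_{2j}-\mu_{1j}^2$ is at least $\pi_0^2\Delta^2$ for a heterogeneous covariate, and is zero otherwise. It thus suffices to estimate all $\mu_{1j}$ and $\mu_{2j}$ with uniform error $o_P(\Delta^2)$.

We use the following fact. Let $W_1,\dots,W_K$ be independent with $EW_k^2\le\sigma^2$, and clip them at $\pm\sigma\sqrt{K/\log p}$. Clipping changes each mean by at most $\sigma\sqrt{\log p/K}$. By Bernstein's inequality, the average of the clipped variables is within $C\sigma\sqrt{\log p/K}$ of $K^{-1}\sum_kEW_k$, with probability at least $1-2p^{-2}$.

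In case (i), apply this fact to $x_{1k,j}\,y_{1k}$ and to $x_{1k,j}\,y_{1k}\,x_{2k,j}\,y_{2k}$. Their means are $\beta_{kj}$ and $\beta_{kj}^2$, and their second moments are at most $Cs^2$. A union bound over $j$ gives the uniform error $O_P(s\sqrt{\log p/K})=o_P(\Delta^2)$.

In case (ii), first replace each response $y$ by $\mathrm{cl}(y)$, its clipping at $\pm T$ with $T=s^3/\Delta^4$. Write $\mu=x^\top\beta_k$, so that $|\mu|\le M^2s\le T/2$ for large $s$. By symmetry,
$$E\{\mathrm{cl}(y)\mid x\}=E\Big[\tfrac12\{\mathrm{cl}(\varepsilon+\mu)-\mathrm{cl}(\varepsilon-\mu)\}\,\Big|\,x\Big].$$
The variable in the last expectation lies between $0$ and $\mu$, and equals $\mu$ when $|\varepsilon|\le T/2$. Hence
$$|E\{x_j\,\mathrm{cl}(y)\}-\beta_{kj}|\le Cs\Pr(|\varepsilon|>T/2)\le CsT^{-1/2}=o(\Delta^2).$$
The two statistics now have second moments at most $CT^4$. Their stochastic error is $O_P(T^2\sqrt{\log p/K})=o_P(\Delta^2)$. □
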